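# Extraction of NAT Causal Structures from Partial and Noisy Interaction Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Non-impeding noisy-And Tree (NAT) can be recovered by bipartition of causes when every pairwise causal interaction is known without error. We extend recovery to patterns that are both partial and noisy. Suppose that $m$ interactions are reported on arbitrary fixed pairs of $n$ causes, and that reports err independently, with unknown and possibly different probabilities of at most $(1-\gamma)/2$. We give a randomized polynomial-time algorithm that returns a NAT. With high probability, it has the true interaction for all but $O(\gamma^{-1}\sqrt{nm}\log^6 n)$ of the reports. For a fixed small error fraction, the number of reports required is optimal in the worst case up to logarithmic factors. For arbitrary errors, we give a deterministic polynomial-time algorithm whose weighted disagreement with the reports is $O(n/\log n)$ times the minimum. This improves the known ratio $n$.

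## Introduction

We consider extracting a NAT from pairwise causal interaction (PCI) bits, a step in compressing a conditional probability table into a NAT model. Xiang (2017, Theorem 3) proved that recursive bipartition of causes recovers a NAT from its full and correct PCI pattern. That paper left missing and erroneous bits as future work. Xiang (2019) extended extraction to such patterns, to our knowledge without a polynomial-time error bound.

Further results are known in the language of graphs, because the reinforcing pairs of a NAT form a cograph. Full, correct patterns can be processed in linear time (Corneil, Perl, and Stewart 1985), and partial, correct patterns in polynomial time (Golumbic, Kaplan, and Shamir 1995). With errors, minimizing the number of contradicted bits is NP-hard (Liu et al. 2012). For the weighted problem, which includes partial patterns, the best ratio we know of is $n$, due to Dondi, Lafond, and El-Mabrouk (2017). They also exclude constant ratios under the Unique Games Conjecture.

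The closest work on random errors concerns correlation clustering, which corresponds to NATs with at most two levels of gates. Mathieu and Schudy (2010) treat full patterns. Makarychev, Makarychev, and Vijayaraghavan (2015) treat arbitrary partial patterns, even when an adversary controls the randomly selected noisy bits. They remove suspect bits by semidefinite programming and then apply a worst-case logarithmic approximation. No such approximation is known for NATs on partial patterns.

Our main contribution is Theorem 1. It gives approximate recovery for NATs of any depth, from any fixed list of reported pairs, under independent errors with unknown rates bounded below $1/2$. On a full, correct pattern, it returns the true NAT. The method assigns changing weights to causes, so that the errors left by a semidefinite program cannot block bipartition. Theorem 2 shows that the number of reports needed is nearly optimal at fixed accuracy. Theorem 3 drops all assumptions on errors and improves the ratio $n$ to $O(n/\log n)$.

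## Background

Let $C$ be a set of $n\ge3$ causes. A NAT combines them through a tree of gates in which dual and direct gates alternate. Two causes reinforce each other if the gate where they first meet is dual, and undermine each other if it is direct. We code these interactions as $+1$ and $-1$. They form the symmetric *PCI matrix* $A_T$ of the NAT $T$, with zero diagonal. The matrix determines the NAT (Xiang and Truong 2014).

**Definition 1** *A* split *of a set $S$ is a bipartition $(X,Y)$ of $S$ into nonempty sets, together with a sign. A* hierarchy *splits $C$ recursively until only singletons remain.*

Each pair of causes is separated by exactly one split and receives its sign. A hierarchy yields a NAT with these signs: create a gate for each split and merge adjacent gates of equal type. Every NAT arises in this way.

The input is a list $E$ of $m\ge1$ *reports*. A report $e$ consists of a pair of distinct causes and a value $o_e\in\{\pm1\}$. A pair may be reported once, repeatedly, or never. Let $m_v$ be the number of reports involving $v$. For a symmetric matrix $M$, let $M(e)$ be its entry at the pair of $e$.

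**Definition 2** *Let $\Psi$ be a NAT, $0<\gamma\le1$, and $d\in\{0,\dots,m\}$. Reports on a fixed list of pairs are* $(\gamma,d)$-noisy *for $\Psi$ if their values are independent and there is a fixed set $F\subseteq E$ such that:*

1. *Each report outside $F$ differs from $A_\Psi$ with probability at most $(1-\gamma)/2$.*
2. *Each cause is involved in at most $d$ reports of $F$.*

The case $d=0$ is bounded noise (Massart and Nédélec 2006). Reports in $F$ may be wrong with certainty. Write $s_e=A_\Psi(e)$ and $\mu_e=\mathbb E[o_e]$, so that $s_e\mu_e\ge\gamma$ outside $F$. For a NAT $T$, define
$$err(T)=|\{e:A_T(e)\ne s_e\}|,\qquad cost(T)=|\{e:A_T(e)\ne o_e\}|.$$

For vectors and matrices indexed by causes, write $\lambda(X)=\sum_{v\in X}\lambda_v$ and $M(X,Y)=\sum_{x\in X,y\in Y}M_{xy}$. The entrywise inner product is $\langle\cdot,\cdot\rangle$. If $e$ has pair $\{x,y\}$, let $J_e$ have ones at $(x,y)$ and $(y,x)$, and zeros elsewhere. For $E'\subseteq E$, put $[z]_{E'}=\sum_{e\in E'}z_eJ_e$. Thus $\langle[z]_{E'},M\rangle=2\sum_{e\in E'}z_eM(e)$ for symmetric $M$.

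We use two published results.

**Sparse bipartition** (Leighton and Rao 1999). Given a multigraph on at most $n$ nodes with positive node weights $\beta$, define the *ratio* of a bipartition $(X,Y)$ as its number of crossing edges divided by $\min\{\beta(X),\beta(Y)\}$. A bipartition whose ratio is at most $\alpha=O(\log n)$ times the minimum can be found in deterministic polynomial time.

**Matrix Hoeffding inequality** (Tropp 2012, Theorem 1.3). Let $M_i$ be independent, symmetric, mean-zero $n\times n$ matrices. Suppose $M_i^2\preceq N_i^2$ for fixed symmetric $N_i$. Then the largest eigenvalue of $\sum M_i$ is at least $t$ with probability at most $n\exp(-t^2/(8\|\sum N_i^2\|))$.

## Root Bipartition and PCI Matrices

The uniform bipartitions of Xiang (2017, Theorem 1) exist within every subset of causes.

**Lemma 1** *For every NAT $T$ and $S\subseteq C$ with $|S|\ge2$, there is a bipartition $(X,Y)$ of $S$ such that $A_T$ is constant on $X\times Y$.*

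Proof: In a hierarchy for $T$, take the smallest set containing $S$, and intersect the two sides of its split with $S$. □

This gives the known procedure for correct partial patterns, which we call *exact extraction*. On a set $S$, find a sign $c$ such that the reports of value $c$ form a disconnected graph on $S$. Split off one component with sign $-c$, and recurse. If the procedure finishes, its NAT has cost zero. By Lemma 1, it finishes whenever a NAT of cost zero exists.

**Example 1** *Let $wx,xy,yz$ be reported as $+1$ and $wy,wz,xz$ as $-1$. Both graphs are connected, so exact extraction fails at once. Yet changing the single bit $wz$ gives the pattern of a NAT.*

To handle errors, we need a measure of their size that can be summed along a hierarchy of any depth.

**Definition 3** *A nonnegative vector $\lambda$* dominates *a symmetric matrix $M$ if $|a^{\top}Ma|\le\sum_v\lambda_va_v^2$ for all real vectors $a$.*

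Domination is preserved under addition of matrices and of their dominating vectors. A symmetric matrix is dominated by its vector of absolute row sums.

Put $h=\lceil\log_2n\rceil+1$ and $L=3h^2$, and define
$$\mathcal K=\{P-Q:\ P,Q\succeq0,\ \ P_{vv}+Q_{vv}\le L\text{ for all }v\}.$$
Such decompositions were used for matrix prediction by Hazan, Kale, and Shalev-Shwartz (2012). The next proof uses the classical dyadic argument of Rademacher and Menshov.

**Lemma 2** *Let $\lambda$ dominate $M$.*

1. *If $Z\in\mathcal K$, then $|\langle M,Z\rangle|\le L\lambda(C)$.*
2. *Every PCI matrix $A_T$ belongs to $\mathcal K$.*
3. *In any hierarchy, let $X_S$ be a side of minimum cardinality in the split of $S$. Then*
$$\sum_S\sum_{v\in X_S}|M(v,S)|\le L\lambda(C)/2.$$

Proof: Writing $P\succeq0$ as a sum of matrices $aa^\top$ gives $|\langle M,P\rangle|\le\sum_v\lambda_vP_{vv}$. The same holds for $Q$, which proves part 1.

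Fix a hierarchy and order the causes so that each of its sets is an interval. We claim that $N+N^\top\in\mathcal K$ whenever each row of $N$ is a sum of at most $h$ signed indicators of intervals.

First suppose that each row has at most one term. Every interval is a disjoint union of at most $2h$ dyadic intervals, and every cause lies in at most $h$ dyadic intervals. Hence $N=\sum_Ia_I\mathbf 1_I^\top$, where $I$ ranges over dyadic intervals and
$$\sum_I\big(a_I(v)^2+\mathbf 1_I(v)^2\big)\le3h\quad\text{for every }v.$$
Apply to each term the identity
$$ab^\top+ba^\top=\tfrac12(a+b)(a+b)^\top-\tfrac12(a-b)(a-b)^\top.$$
This gives $N+N^\top=P-Q$ with $P,Q\succeq0$ and $P_{vv}+Q_{vv}\le3h$. Adding $h$ such decompositions proves the claim.

A cause belongs to $X_S$ for at most $h$ sets $S$, since each occurrence at least halves its current set. For part 2, let row $v$ of $N$ be the sum, over these sets, of $\mathbf 1_{S\setminus X_S}$ times the sign of the split. Then $N+N^\top=A_T$.

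For part 3, use instead $\mathbf 1_S$ times the sign of $M(v,S)$. The sum to be bounded is $\langle M,N+N^\top\rangle/2$, and part 1 applies. □

## NAT Identification from Noisy Reports

The method divides the reports into three random parts. The first predicts a sign for each pair. These predictions are mostly correct, but need not be the pattern of a NAT. The second part sets initial weights on causes. The third updates the weights during bipartition. **A value in the third part is used for this purpose only after its two causes have been separated.**

Define
$$\tau=\lceil\sqrt{m/n}\,\rceil+d,\qquad \rho=32\lceil\sqrt h\,\rceil,\qquad \kappa_v=\rho\,(m_v/\tau+\tau).$$
The main algorithm does not need $\gamma$ or the error rates.

**Algorithm 1** *SetNatByReports*$(E,d)$

1. Assign each report independently and uniformly to $E_1$, $E_2$ or $E_3$.
2. Among $Z\in\mathcal K$ with entries in $[-1,1]$, maximize $\sum_{e\in E_1}o_eZ(e)$ to within additive error 1.
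3. For each $e\in E$, set $\sigma_e=+1$ if $Z(e)\ge0$, and $\sigma_e=-1$ otherwise.
4. For $c=\pm1$, put $E_i^c=\{e\in E_i:\sigma_e=c\}$, $B^c=[c\,o]_{E_2^c}$ and $H^c=[c\,o]_{E_3^c}$.
5. For $c=\pm1$, find a symmetric, entrywise nonnegative matrix $W^c$ and a vector $\lambda^c$ dominating $W^c-B^c$. Minimize $\lambda^c(C)$ to within additive error 1.
6. Run *SplitSet*$(C)$, and let $T_1$ be the NAT of the resulting hierarchy.
7. If exact extraction succeeds on $E$, return its NAT. Otherwise return $T_1$.

**Algorithm 2** *SplitSet*$(S)$

1. If $|S|=1$, return.
2. For $c=\pm1$ and $v\in S$, compute
$$g_S^c(v)=W^c(v,S)-B^c(v,C)+H^c(v,C\setminus S),$$
$$\beta_S^c(v)=|g_S^c(v)|+\lambda_v^c+4\kappa_v.$$
3. For $c=\pm1$, apply sparse bipartition to the multigraph that $E_3^c$ induces on $S$, with weights $\beta_S^c$.
4. Choose the $c$ whose bipartition $(X,Y)$ has the smaller ratio. Split $S$ into $(X,Y)$ with sign $-c$.
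5. Run *SplitSet*$(X)$ and *SplitSet*$(Y)$.

**Example 2** *Let $d=0$. Suppose that $v$ truly undermines every other cause in $S$, but $q$ reports of $E_3$ joining $v$ to $S$ are predicted as reinforcing. Their expected values sum to at most $-\gamma q$. The difference $B^{+1}(v,C)-H^{+1}(v,C\setminus S)$ estimates that sum without using these $q$ values. Since $W^{+1}$ is nonnegative, $g_S^{+1}(v)$ is at least about $\gamma q$. The weight of $v$ is therefore large enough to pay for splitting it off.*

Lines 2 and 5 of Algorithm 1 are semidefinite programs. The first has the interior point $P=Q=I$. The second has the interior point with all entries of $W^c$ equal to 1 and all $\lambda_v^c=2(n+m)$. The first feasible region is polynomially bounded. So is the second after adding $\lambda^c(C)\le3n(n+m)$, which does not change its optimum. The ellipsoid method therefore gives feasible rational solutions of the required accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1988).

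There are $n-1$ splits, so the total time is polynomial in $n$ and $m$. Only line 1 of Algorithm 1 is randomized.

## Soundness Analysis

**Theorem 1** *Let the reports be $(\gamma,d)$-noisy for a NAT $\Psi$. Then SetNatByReports$(E,d)$ halts in polynomial time and returns a NAT $T$. With probability at least $1-n^{-4}$ over the reports and the algorithm, both $err(T)$ and $cost(T)-\min_{T'}cost(T')$ are*
$$O\!\left(\frac{(\sqrt{nm}+dn)\log^6n}{\gamma}\right),$$
*with an absolute implied constant. Whenever some NAT agrees with all reports, so does $T$. In particular, $T=\Psi$ on the full, correct pattern of $\Psi$.*

The last two assertions follow from line 7. The bound is trivial if $m<n$, so assume $m\ge n$. Put $\Delta=L\kappa(C)$. From the definitions,
$$\kappa_v\ge32(1+d),\qquad \kappa_v\ge2\rho\sqrt{m_v},\qquad \Delta=O\big((\sqrt{nm}+dn)\log^{5/2}n\big).\tag{1}$$
Also $|F|\le dn/2$. Let $G^c=[c\,\mu]_{E_3^c}$, which is $H^c$ with values replaced by their means. The following lemma contains all the probability needed for Theorem 1.

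**Lemma 3** *With probability at least $1-n^{-4}$, the following hold for both signs $c$.*

1. *The vector $\kappa$ dominates each of*
$$M_0=[o-\mu]_E,\qquad M_1=3[o]_{E_1}-[\mu]_E,\qquad M_3=[s]_E-3[s]_{E_3}.$$
2. *The vector $\kappa$ dominates $B^c-G^c$, and $|(B^c-G^c)(v,C)|\le\kappa_v$ for every $v$.*
3. *For every $S$ processed by SplitSet and every $v\in S$, we have $|(H^c-G^c)(v,C\setminus S)|\le\kappa_v$.*

Proof: Let $z_e$ be independent and mean-zero, with $|z_e|\le4$. Apply the matrix Hoeffding inequality to the matrices $z_eJ_e/\sqrt{\kappa_x\kappa_y}$, where $\{x,y\}$ is the pair of $e$, and to their negatives. Take $N_e=4J_e/\sqrt{\kappa_x\kappa_y}$. Then $\sum N_e^2$ is diagonal. Its entry at $v$ is at most $16/\rho^2$, because $\kappa_v\kappa_y\ge\rho^2m_v$ for all $y$. Hence $\kappa$ fails to dominate $[z]_E$ with probability at most
$$2n\exp(-\rho^2/128)\le2n^{-7}.$$
Each matrix in part 1 has this form.

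For part 2, condition on $E_1$ and its values, which fixes $\sigma$. Each remaining report lies independently in $E_2$ or $E_3$ with equal probability. If $\sigma_e=c$, its coefficient in $B^c-G^c$ is $c\,o_e$ in the first case and $-c\mu_e$ in the second. These coefficients are independent and mean-zero, so the same bound applies. By the scalar Hoeffding inequality and (1), the row bound at a cause with $m_v>0$ fails with probability at most
$$2\exp(-\kappa_v^2/(8m_v))\le2n^{-8}.\tag{2}$$
Causes with $m_v=0$ satisfy the row bounds trivially.

For part 3, condition on the partition of $E$ and on all values in $E_1\cup E_2$. The values in $E_3$ remain independent with means $\mu_e$. After each split, reveal one at a time the values of the reports of $E_3$ that it separates. SplitSet uses only values already revealed. Thus the identity of the next revealed report is determined by the past, and its value has conditional mean $\mu_e$.

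Fix $v$ and $c$. After $j$ revelations, let $U_j$ be the sum of $c(o_e-\mu_e)$ over the revealed reports of $E_3^c$ involving $v$. Let $k_j\le m_v$ be their number. Each term has absolute value at most 2. By Hoeffding's lemma, $\exp(\theta U_j-2\theta^2k_j)$ is a supermartingale for every real $\theta$. The maximal inequality with $\theta=\pm\kappa_v/(4m_v)$ bounds the probability of $\max_j|U_j|>\kappa_v$ by (2).

When a set $S\ni v$ is processed, the revealed reports at $v$ are exactly those whose other cause lies outside $S$. At that moment, $U_j=(H^c-G^c)(v,C\setminus S)$.

There are five matrix events and at most $4n$ scalar events. Their total failure probability is at most $18n^{-7}\le n^{-4}$. □

Until the proof of Theorem 1 is complete, assume the conclusions of Lemma 3. We first bound the prediction errors and the initial weights.

**Lemma 4** *Let $D=F\cup\{e:\sigma_e\ne s_e\}$. Then $|D|\le2\Delta/\gamma$, and $\lambda^c(C)\le10\Delta$ for both signs $c$.*

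Proof: By Lemma 2, $A_\Psi$ is feasible in line 2 of Algorithm 1. Hence $\sum_{E_1}o_e(s_e-Z(e))\le1$, and part 1 of Lemma 2 gives
$$\sum_{E}\mu_e(s_e-Z(e))=3\sum_{E_1}o_e(s_e-Z(e))-\tfrac12\langle M_1,A_\Psi-Z\rangle\le3+\Delta.$$
For $e\notin F$, the term on the left equals $|\mu_e|(1-s_eZ(e))$. It is nonnegative, and it is at least $|\mu_e|$ if $\sigma_e\ne s_e$. For $e\in F$, the term is at least $-2$. Therefore
$$|F|+\sum_{e\in D\setminus F}|\mu_e|\le3+\Delta+3|F|\le2\Delta.$$
This gives both $|D|\le2\Delta/\gamma$ and $\sum_D|\mu_e|\le2\Delta$.

In line 5, consider the candidate $W=[\,|\mu|\,]_{E_3^c}$. If $e\in E_3^c\setminus D$, then $c\mu_e=|\mu_e|$. Thus the absolute row sums of $W-G^c$ total at most $4\sum_D|\mu_e|\le8\Delta$. Adding $\kappa$ to these row sums gives a vector that dominates $W-B^c$. Hence $\lambda^c(C)\le8\Delta+\kappa(C)+1\le10\Delta$. □

Put $R^c=W^c-G^c$. It is dominated by $\lambda^c+\kappa$. For each processed set $S$ and $v\in S$,
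$$g_S^c(v)-R^c(v,S)=(G^c-B^c)(v,C)+(H^c-G^c)(v,C\setminus S).$$
Lemma 3 therefore gives
$$|g_S^c(v)-R^c(v,S)|\le2\kappa_v.\tag{3}$$
We now show that every processed set has a good split, even if earlier splits disagree with $\Psi$.

**Lemma 5** *Every bipartition chosen by SplitSet has ratio at most $\alpha/\gamma$.*

Proof: By Lemma 1, the current set $S$ has a bipartition $(X,Y)$ across which $A_\Psi$ is constant. Call this constant $-c$, and let $q$ be the number of crossing reports in $E_3^c$.

Those outside $F$ have $c\mu_e\le-\gamma$. At most $d|X|$ belong to $F$, and each of these has $c\mu_e\le2-\gamma$. Since $W^c$ is nonnegative,
$$\gamma q\le-G^c(X,Y)+2d|X|\le R^c(X,Y)+\kappa(X).$$
By (3) and domination applied to $\mathbf 1_X$,
$$R^c(X,Y)=\sum_{v\in X}R^c(v,S)-R^c(X,X)\le\sum_{v\in X}|g_S^c(v)|+\lambda^c(X)+3\kappa(X).$$
Thus $\gamma q\le\beta_S^c(X)$. By symmetry, $\gamma q\le\beta_S^c(Y)$. This bipartition has ratio at most $1/\gamma$, so the chosen one has ratio at most $\alpha/\gamma$. □

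Proof of Theorem 1: A split with sign $-c$ contradicts the prediction for exactly those crossing reports of $E_3$ that lie in $E_3^c$. Let $X_S$ be a side of minimum cardinality in the split of $S$. By Lemma 5 and (3), the number of $e\in E_3$ with $A_{T_1}(e)\ne\sigma_e$ is at most
$$\frac{\alpha}{\gamma}\sum_{c=\pm1}\sum_S\sum_{v\in X_S}\big(|R^c(v,S)|+\lambda_v^c+6\kappa_v\big).$$
Each cause lies in at most $h$ sets $X_S$. By part 3 of Lemma 2 and Lemma 4, the expression is at most
$$\frac{\alpha}{\gamma}\sum_{c=\pm1}\Big(\frac L2\big(\lambda^c(C)+\kappa(C)\big)+h\big(\lambda^c(C)+6\kappa(C)\big)\Big)=O(\alpha L\Delta/\gamma).$$

Let $k$ count the reports $e\in E_3$ with $A_{T_1}(e)\ne s_e$. Adding $|D|$ to the last bound shows that $k=O(\alpha L\Delta/\gamma)$. Moreover,
$$err(T_1)-3k=\tfrac14\langle M_3,A_\Psi-A_{T_1}\rangle\le\Delta/2.$$
By (1), $err(T_1)$ satisfies the stated bound.

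For every NAT $T'$, Lemma 2 also gives
$$\begin{aligned}cost(T')-cost(\Psi)&=\sum_{e:A_{T'}(e)\ne s_e}s_e\mu_e+\tfrac14\langle M_0,A_\Psi-A_{T'}\rangle\\&\ge\gamma\,err(T')-2|F|-\Delta/2\\&\ge\gamma\,err(T')-\Delta.\end{aligned}\tag{4}$$
If exact extraction succeeds, its NAT has cost zero, and (4) bounds its error by $\Delta/\gamma$. Hence the error bound holds for either outcome of line 7.

Finally, (4) shows that every NAT has cost at least $cost(\Psi)-\Delta$. Since $cost(T)\le cost(\Psi)+err(T)$, the cost bound follows. □

When pairs are sampled, the NAT also predicts interactions that were never reported.

**Corollary 1** *Draw $m$ pairs independently from any distribution $\mathcal D$. Suppose that, given these pairs, the reports are $(\gamma,0)$-noisy for $\Psi$. With probability at least $1-2n^{-4}$, the pairs on which $T$ and $\Psi$ differ have $\mathcal D$-measure $O(\gamma^{-1}\sqrt{n/m}\log^6n)$.*

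Proof: There are at most $2^{n-1}(2n-3)!!\le(4n)^n$ NATs. Apply Hoeffding's inequality and a union bound. With probability at least $1-n^{-4}$, every NAT $T'$ has $err(T')/m$ within $O(\sqrt{n\log n/m})$ of the measure of its disagreement with $\Psi$. Now apply Theorem 1 conditionally on the pairs. □

For $d=0$ and a fixed error fraction, $O(\gamma^{-2}n\log^{12}n)$ reports thus suffice. A standard two-point argument shows that order $n/\gamma^2$ can be necessary, whatever the running time.

**Theorem 2** *Let $n$ be even and $m=qn/2$ for a positive integer $q$, with $\gamma^2m\le n/4$. There is a list of $m$ pairs such that every algorithm has $\mathbb E[err(T)]\ge m/8$ for some NAT and $(\gamma,0)$-noisy reports.*

Proof: Select $n/2$ causes. Give each of them $q$ reports with unselected causes. Form $\Psi$ by splitting off the selected causes one at a time with independent uniform signs, and complete the hierarchy in a fixed way. Let every report err with probability $(1-\gamma)/2$.

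Only the $q$ reports of a selected cause depend on its sign. Let $p_+$ and $p_-$ be their two possible distributions. By the Cauchy–Schwarz inequality, any guess of the sign errs with probability at least
$$\tfrac12\sum\min(p_+,p_-)\ge\tfrac14\Big(\sum\sqrt{p_+p_-}\Big)^2=\tfrac14(1-\gamma^2)^q\ge\tfrac18.$$
Each $A_T(e)$ is such a guess. Sum over reports, and fix a choice of signs that attains at least the average. □

## Extraction under Arbitrary Errors

We now make no assumption about errors. Each report may carry a positive integer weight, written in binary. The cost of a NAT is the total weight of the reports it contradicts, and $opt$ is the minimum cost. Put $t=\lceil\log_2n\rceil\ge2$.

Taking a cheapest split at every step gives the ratio of Dondi, Lafond, and El-Mabrouk (2017): by Lemma 1, each of the $n-1$ splits costs at most $opt$. We will pay that much only for splits with at least $t$ causes on each side. The following lemma finds either the starting sets for such a split or a small set that is cheap to remove.

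**Lemma 6** *Let $w$ be nonnegative edge weights and $b$ nonnegative node weights on $S\subseteq C$. In polynomial time, one can list nonempty subsets of $S$ with the following property. Suppose $X\subseteq S$ is nonempty and $w(v,S\setminus X)\le b_v$ for all $v\in X$. Then some listed $U\subseteq X$ satisfies $|U|\ge t$ or $w(U,S\setminus U)\le2b(U)$.*

Proof: Call the following procedure on every singleton $U$.

1. List $U$, and order the nodes $v\in S\setminus U$ by nonincreasing $w(U,v)$.
2. List every $t$-subset of every run of at most $4t$ consecutive nodes.
3. For $1\le j<t$, consider every $j$-subset $V$ of the first $2j$ nodes, or of all nodes if there are fewer. If $|U\cup V|\ge t$, list $U\cup V$. Otherwise recurse on it.

A total growth of $p$ nodes can be divided into increments in at most $2^p$ ways. Each way allows at most $4^p$ choices of subsets. Hence there are at most $n8^t$ calls. Each lists $n2^{O(t)}$ sets, so the time is polynomial.

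Take a largest $U\subseteq X$ on which the procedure is called. We may assume $w(U,S\setminus U)>2b(U)$. Since $w(U,S\setminus X)\le b(U)$, we have $w(U,X\setminus U)>w(U,S\setminus X)$. By summation by parts, some prefix of the order has a strict majority of members of $X$. Let it have $j$ such members, so its length is less than $2j$.

If $j<t$, step 3 adds these members to $U$. By maximality of $U$, the result has size at least $t$ and is listed. If $j\ge t$ and the prefix has length at most $4t$, step 2 lists a $t$-subset of $X$. Otherwise, divide the prefix into runs of lengths between $2t$ and $4t$. One run has a majority in $X$, and step 2 again lists a $t$-subset of $X$. □

**Theorem 3** *For arbitrary weighted reports, a NAT of cost at most $(1+26n/\lceil\log_2n\rceil)\,opt$ can be found in deterministic polynomial time.*

Proof: Exact extraction handles $opt=0$. Otherwise fix an optimal NAT $T^*$. Let $f_v$ be the weight of the reports at $v$ that it contradicts, so $f(C)=2\,opt$.

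Partition $C$ into blocks $C_1,\dots,C_t$ of size at most $2n/t$. Guess a power of two $k$ with $opt\le k\le2\,opt$, and guess the integers $a_j=\lceil tf(C_j)/k\rceil$. These sum to at most $3t$, so there are at most $2^{4t}$ choices for each $k$. We try all guesses and return the cheapest NAT found. Set $b_v=a_jk/t$ for $v\in C_j$. For the correct guess,
$$b_v\ge f_v,\qquad b(C)\le6kn/t.$$

Process sets $S$ recursively, starting with $C$. If $|S|<t$, find an optimal hierarchy on $S$ by dynamic programming over its subsets and their splits. There are $O(3^t)$ splits to examine.

If $|S|\ge t$, let $w_c$ be the edge weights on $S$ given by reports of value $c$. Apply Lemma 6 to $w_c$ and $b$, for both signs. Make one split with sign $-c$ of either kind below, and abandon the guess if none is available.

- (a) Split off a listed set $U$ with $|U|<t$ and $w_c(U,S\setminus U)\le2b(U)$.
- (b) For two disjoint listed sets of size at least $t$, use a minimum $w_c$-cut separating them, provided its weight is at most $k$.

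The correct guess is never abandoned. By Lemma 1, $S$ has a bipartition $(X,Y)$ with a constant sign $-c$ in $T^*$. Every crossing report of value $c$ is contradicted by $T^*$. Hence $w_c(X,Y)\le k$, and both $X$ and $Y$ meet the hypothesis of Lemma 6. Either (a) is available, or each side contains a listed set of size at least $t$ and (b) is available.

The sets removed in (a) are solved exactly, so they are pairwise disjoint. These splits cost at most $2b(C)\le12kn/t$ in total. By induction on size, a set of $p\ge t$ causes undergoes at most $p/t-1$ splits of kind (b). These cost at most $kn/t$ in total. The exactly solved sets are disjoint, and restricting $T^*$ to them shows that they contribute at most $opt$. The total is at most $13kn/t+opt\le(1+26n/t)\,opt$. □

## Remarks

Bipartition remains a sound basis for NAT extraction when bits are both missing and noisy. Theorem 1 places no condition on the depth of the NAT or on which pairs are reported. Its proof combines an estimate that stays valid during recursive splitting with a bound on total weight that does not depend on depth. The estimate is related in spirit to holdout methods for adaptive analysis (Dwork et al. 2015) and to difference estimators (Woodruff and Zhou 2021).

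Theorem 1 requires independent errors and, when exceptional reports are present, a known bound $d$. Theorem 2 establishes near-optimality at a fixed error fraction. It does not show that the rate $\sqrt{nm}$ is optimal. Our guarantees are asymptotic, we have not optimized constants or logarithms, and we report no experiments. Improving the rate and allowing dependent errors are left open.
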